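\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,tikz}
\newcommand{\La}{\mathcal{L}}
\newcommand{\HMS}{\boldsymbol{M}}
\newcommand{\KLE}{\boldsymbol{KLM}_{EQ}}
\newcommand{\FHE}{\boldsymbol{FH}_{EQ}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Awareness Logic: A Short Proof of Equivalence and Completeness
for Partitional Kripke Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Awareness can be modeled by the state-space lattices of Heifetz, Meier and
Schipper (HMS), by the awareness sets of Fagin and Halpern (FH), or by the
Kripke lattices of Belardinelli and Rendsvig. The main theorem on Kripke
lattices says that, for the language of explicit knowledge, the partitional
ones are equivalent to HMS models and to partitional, propositionally
determined FH models, and that the HMS logic is sound and complete for them.
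We give a short proof that imports no earlier equivalence or completeness
theorem. It rests on one lemma, which builds a partitional model by grouping
states at which an agent knows the same formulas. Applied to an HMS model,
the lemma gives the hard direction of the equivalence. Applied to consistent
sets, it gives strong completeness. We also correct two claims of the
original preprint: its transform of an HMS model need not be partitional, and
the Logic of General Awareness is sound for arbitrary Kripke lattices only
once unawareness introspection is dropped.
\end{abstract}

\section{Introduction}

An agent may fail to know a fact because her information does not settle it,
or because she has no conception of it. Two families of models describe the
second kind of failure. Fagin and Halpern (FH) \cite{FH} equip each world of
a Kripke model with the formulas that each agent is aware of. Heifetz, Meier
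and Schipper (HMS) \cite{HMS06}, extending the single-agent model of Modica
and Rustichini \cite{MR}, use a lattice of state-spaces of varying expressive
power. Belardinelli and Rendsvig (BR) \cite{BR20,BR} introduced a third
model, the \emph{Kripke lattice}. It has one copy of a Kripke model for each
set of atoms, and maps that send each world to the copy in which an agent
perceives it.

The main theorem of BR concerns the language $\La$ of explicit knowledge and
Kripke lattices that are \emph{partitional}, meaning that all accessibility
relations are equivalence relations. These are equivalent to HMS models and
to partitional, propositionally determined FH models, and the logic
$\Lambda_{HMS}$ is sound and complete for them. BR's argument uses four
transformations, five propositions on the class of the transformed model, and
four inductions on formulas. Completeness is then imported from \cite{HMS08},
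where it is proved by building a canonical HMS model.

The closest other work is by Halpern and R\^ego \cite[Thm.~3.2]{HR}. They
prove the equivalence of FH models and HMS models whose spaces are indexed by
the sets of atoms, including non-partitional variants, and take completeness
from \cite{Hal} and from HMS. Belardinelli and Schipper \cite{BS} prove an
equivalence for a richer language, but for HMS models that carry an
additional correspondence for implicit knowledge. Not every HMS model admits
one (Remark~\ref{rem:BS}).

In all these treatments, transforming an HMS model and proving completeness
are separate tasks. Our observation is that one construction performs both.
Give each state the set of formulas true at it. Relate two states if the
agent knows the same formulas at both, and let her be aware of the atoms that
occur in those formulas. The result is partitional and propositionally
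determined by definition, and Lemma~\ref{lem:key} shows that it preserves
truth under two easily checked conditions. For completeness, no canonical
projections or possibility correspondences have to be built or verified.
Figure~\ref{fig:plan} shows the plan.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth]
\node (c) at (-4.2,0) {consistent sets};
\node (f) at (0,0) {FH};
\node (k) at (4,0) {KL};
\node (h) at (2,1.5) {HMS};
\draw[->] (c) -- node[below] {\scriptsize Lemma \ref{lem:key}} (f);
\draw[->] (h) -- node[above left] {\scriptsize Lemma \ref{lem:key}} (f);
\draw[<->] (f) -- node[below]
  {\scriptsize Props.\ \ref{prop:bij}, \ref{prop:truth}} (k);
\draw[->] (k) -- node[above right] {\scriptsize Prop.\ \ref{prop:H}} (h);
\end{tikzpicture}
\caption{The proof of the main theorem. KL stands for Kripke lattice models.}
\label{fig:plan}
\end{figure}

We obtain three results. First, the three model classes are $\La$-equivalent,
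with no restriction on the lattice of an HMS model (Theorem~\ref{thm:eq}).
Second, $\Lambda_{HMS}$, read so as to contain $K_a\top$, is sound and
strongly complete for each of them (Theorem~\ref{thm:comp}). Together these
are BR's main theorem, and they include the completeness theorem of HMS.
Third, for the language with implicit knowledge, arbitrary Kripke lattices
are equivalent to the FH models in which awareness is generated by atoms and
never decreases along accessibility, and we axiomatize them
(Proposition~\ref{prop:KA} and Theorem~\ref{thm:LGA}).

The third result corrects BR's Theorem~55, whose soundness half
fails.\footnote{All numbers and corrections refer to the June 2021 arXiv
version \cite{BR}.} The first also repairs a gap. BR transform an HMS model
by keeping its top space, but the relations so obtained need not be
symmetric, and no other choice of relations on that space works in general
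(Proposition~\ref{prop:counter}).

Several ingredients are borrowed. Keeping all HMS states as worlds, and
passing from $W$ to $W\times 2^{At}$ in the other direction, both appear in
\cite{HR}. The transformations $K$ and $H$ below are BR's. Relating states
with the same knowledge is familiar from canonical models of S5, see e.g.\
\cite{Aum}. The use of maximal consistent sets of sublanguages, and the
syntactic facts we derive about them, follow \cite{MR,HMS08}. Our
contribution is Lemma~\ref{lem:key} as the common core of both results, and
the corrections.

Sections~\ref{sec:HMS} and~\ref{sec:KL} recall the models.
Sections~\ref{sec:FHKL} and~\ref{sec:HMSKL} prove the equivalence, and
Section~\ref{sec:logic} proves soundness and completeness. The main theorem
does not depend on the rest: Section~\ref{sec:KA} treats implicit knowledge,
Section~\ref{sec:top} examines BR's top-space transformation, and
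Section~\ref{sec:end} concludes.

We fix non-empty sets $Ag$ of agents and $At$ of atoms.

\section{The HMS Model}\label{sec:HMS}

All three kinds of model interpret the following language, in which $K_a$
expresses explicit knowledge.

\begin{definition}
The language $\La$ is given by
$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi$,
where $p\in At$ and $a\in Ag$. The formula $A_a\varphi$ abbreviates
$K_a\varphi\vee K_a\neg K_a\varphi$. We write $At(\varphi)$ for the set of
atoms in $\varphi$, and $\La(X)=\{\varphi\in\La: At(\varphi)\subseteq X\}$.
\end{definition}

\begin{definition}
An \textbf{HMS model} $\mathsf{M}$ has a complete lattice
$(\mathcal{S},\preceq)$ of disjoint non-empty \textbf{spaces} with union
$\Omega$, and surjective \textbf{projections} $s\mapsto s|_S$ from $S'$ to
$S$ for $S\preceq S'$. They satisfy $s|_S=s$ for $s\in S$, and
$(s|_{S'})|_S=s|_S$. Let $S(s)$ be the space containing $s$. For
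$D\subseteq S$, the set
\[
D^\uparrow=\{s\in\Omega: S\preceq S(s)\text{ and }s|_S\in D\},
\]
taken together with $S$, is an \textbf{event} with \textbf{base} $S$. The
model assigns to each atom $p$ an event $\sem{p}$, with base $S_p$, and to
each agent a map $\Pi_a:\Omega\to2^\Omega$ such that
\begin{description}
\item[Conf] $\Pi_a(s)\subseteq S$ for some $S\preceq S(s)$;
\item[Gref] $s\in\Pi_a(s)^\uparrow$;
\item[Stat] if $t\in\Pi_a(s)$, then $\Pi_a(t)=\Pi_a(s)$;
\item[PPI] if $S\preceq S(s)$, then
  $\Pi_a(s)^\uparrow\subseteq\Pi_a(s|_S)^\uparrow$;
\item[PPK] if $S\preceq S'\preceq S(s)$ and $\Pi_a(s)\subseteq S'$, then
  $\Pi_a(s|_S)=\Pi_a(s)|_S$.
\end{description}
The \textbf{vocabulary} of a space is $At(S)=\{p:S_p\preceq S\}$, and that of
a state is $At(s)=At(S(s))$. The class of HMS models is $\HMS$.
\end{definition}

\begin{definition}
Each $\varphi\in\La$ denotes an event $\sem{\varphi}$, and
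$\mathsf{M},s\vDash\varphi$ means $s\in\sem{\varphi}$. The event $\sem{\top}$
is $\Omega$, based at the least space. The event $\sem{\varphi\wedge\psi}$ is
$\sem{\varphi}\cap\sem{\psi}$, based at the join of the two bases. If
$\sem{\varphi}=D^\uparrow$ has base $S$, then
\[
\sem{\neg\varphi}=(S\setminus D)^\uparrow\quad\text{and}\quad
\sem{K_a\varphi}=\{s:\Pi_a(s)\subseteq D^\uparrow\},
\]
both with base $S$.
\end{definition}

\begin{remark}
The definition presupposes that $\sem{K_a\varphi}$ is an event with base $S$
\cite{HMS06}. This means that $\Pi_a(s)\subseteq D^\uparrow$ iff
$S\preceq S(s)$ and $\Pi_a(s|_S)\subseteq D^\uparrow$, which is seen as
follows. By Conf and Gref, $\Pi_a(s)$ is a non-empty subset of some
$S'\preceq S(s)$. If it lies in $D^\uparrow$, then $S\preceq S'$, and PPK
gives $\Pi_a(s|_S)\subseteq D$. Conversely, if
$\Pi_a(s|_S)\subseteq D^\uparrow$, then PPI gives
$\Pi_a(s)\subseteq\Pi_a(s|_S)^\uparrow\subseteq D^\uparrow$.
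\end{remark}

The base of $\sem{\varphi}$ is the join of the $S_p$ with $p\in At(\varphi)$,
so it lies below $S$ iff $At(\varphi)\subseteq At(S)$. The following facts
are therefore immediate from the definitions.
\begin{description}
\item[H1] Only formulas of $\La(At(s))$ are true at $s$, and on these
  formulas $\top$, $\neg$ and $\wedge$ behave classically at $s$.
\item[H2] $s\vDash K_a\varphi$ iff $t\vDash\varphi$ for all $t\in\Pi_a(s)$.
\item[H3] For $S\preceq S(s)$: $s|_S\vDash\varphi$ iff
  $At(\varphi)\subseteq At(S)$ and $s\vDash\varphi$.
\end{description}

\section{Kripke Lattice Models and the FH Model}\label{sec:KL}

The other two models extend a Kripke model $(W,R,V)$, where $W\neq\emptyset$,
$R_a\subseteq W^2$ for $a\in Ag$, and $V(p)\subseteq W$ for $p\in At$. We
write $R_a(w)=\{v:wR_av\}$.

\begin{definition}\label{def:KL}
A \textbf{Kripke lattice model} $\mathsf{K}$ over $(W,R,V)$ has the states
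$w_X=(w,X)$ for $w\in W$ and $X\subseteq At$. The vocabulary of $w_X$ is $X$,
and $I_a(w_X)=R_a(w)\times\{X\}$. Each agent has a map $\pi_a$ on states such
that
\begin{description}
\item[D] $\pi_a(w_X)=w_Y$ for some $Y\subseteq X$;
\item[II] if $\pi_a(w_X)=w_Y$, then $\pi_a$ maps $I_a(w_Y)$ into itself;
\item[NS] if $\pi_a(w_X)=w_Z$ and $Y\subseteq X$, then
  $\pi_a(w_Y)=w_{Y\cap Z}$.
\end{description}
Only formulas of $\La(X)$ are true at $w_X$. On these, $\top$, $\neg$ and
$\wedge$ are classical, $w_X\Vdash p$ iff $w\in V(p)$, and
\[
w_X\Vdash K_a\varphi\quad\text{iff}\quad
t\Vdash\varphi\text{ for all }t\in I_a(\pi_a(w_X)).
\]
The class of partitional Kripke lattice models is $\KLE$.
\end{definition}

In general, an FH model gives each agent a set of formulas at each world. We
only consider awareness that is \emph{generated by primitive propositions}:
the set consists of all formulas over some set of atoms. We record just those
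atoms.

\begin{definition}
An \textbf{FH model} is a tuple $\mathsf{F}=(W,R,V,\alpha)$ with
$\alpha_a(w)\subseteq At$ for all $a$ and $w$. Every world has vocabulary
$At$. Atoms and connectives are interpreted classically, and
\[
w\vDash K_a\varphi\quad\text{iff}\quad At(\varphi)\subseteq\alpha_a(w)
\text{ and }v\vDash\varphi\text{ for all }v\in R_a(w).
\]
The model is \textbf{monotone} if $wR_av$ implies
$\alpha_a(w)\subseteq\alpha_a(v)$, and \textbf{propositionally determined} if
$wR_av$ implies $\alpha_a(w)=\alpha_a(v)$. The class of partitional,
propositionally determined FH models is $\FHE$.
\end{definition}

A formula $\varphi$ is \textbf{valid} in a class of models of any of the
three kinds if it is true at every state whose vocabulary includes
$At(\varphi)$.

\section{Moving between FH Models and Kripke Lattices}\label{sec:FHKL}

The map $\pi_a$ is determined by its values in the top copy, so a Kripke
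lattice model holds the same data as a monotone FH model.

\begin{proposition}\label{prop:bij}
Over a fixed Kripke model, the equation
\begin{equation}\label{eq:pi}
\pi_a(w_X)=w_{X\cap\alpha_a(w)}
\end{equation}
defines a bijection $\mathsf{F}\mapsto K(\mathsf{F})$ from monotone FH models
to Kripke lattice models. It gives a bijection from $\FHE$ to $\KLE$.
\end{proposition}

\begin{proof}
If $\pi_a$ satisfies D and NS, define $\alpha_a(w)$ by
$\pi_a(w_{At})=w_{\alpha_a(w)}$. Then NS gives (\ref{eq:pi}). Conversely,
every map of the form (\ref{eq:pi}) satisfies D and NS and determines
$\alpha_a$. For such a map, let $Y=X\cap\alpha_a(w)$ and $wR_av$. Then
$\pi_a(v_Y)$ lies in $I_a(w_Y)$ iff $Y\subseteq\alpha_a(v)$. This holds for
all $X$ iff $\alpha_a(w)\subseteq\alpha_a(v)$, so II is monotonicity.
Finally, a monotone model with symmetric relations is propositionally
determined. \qed
\end{proof}

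\begin{proposition}\label{prop:truth}
Let $\mathsf{F}$ be a monotone FH model in which no $R_a(w)$ is empty. For
all $\varphi\in\La$ and all states $w_X$,
\[
K(\mathsf{F}),w_X\Vdash\varphi\quad\text{iff}\quad
At(\varphi)\subseteq X\text{ and }\mathsf{F},w\vDash\varphi.
\]
\end{proposition}

\begin{proof}
By induction on $\varphi$. Both sides fail unless $At(\varphi)\subseteq X$,
so assume this inclusion. Atoms and connectives are then immediate. Let
$\varphi=K_a\psi$. By (\ref{eq:pi}) and the induction hypothesis, the left
side says that for every $v\in R_a(w)$ we have
$At(\psi)\subseteq X\cap\alpha_a(w)$ and $\mathsf{F},v\vDash\psi$. Since
$R_a(w)\neq\emptyset$ and $At(\psi)\subseteq X$, this is the clause for
$\mathsf{F},w\vDash K_a\psi$. \qed
\end{proof}

\begin{remark}
The bijection and its inverse are BR's $K$- and $FH$-transforms, and
Proposition~\ref{prop:truth} replaces their Propositions~44 and~45. Those are
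printed without two hypotheses that they need. Awareness must be generated by
primitive propositions, since the $K$-transform retains only atoms. Also, if
$R_a(w)=\emptyset$, then $w_{At}\Vdash K_ap$ even when $p\notin\alpha_a(w)$.
Neither issue arises in $\FHE$ or $\KLE$.
\end{remark}

\section{Moving between HMS Models and Kripke Lattices}\label{sec:HMSKL}

\subsection{Grouping States by What Is Known}

The central construction needs nothing from a state except its vocabulary and
the formulas it makes true.

\begin{definition}
A \textbf{family of descriptions} is a non-empty set $W$ with, for each
$w\in W$, sets $X_w\subseteq At$ and $\Gamma_w\subseteq\La(X_w)$ such that
$\top\in\Gamma_w$ and, for all $\varphi,\psi\in\La(X_w)$,
\[
\neg\varphi\in\Gamma_w\text{ iff }\varphi\notin\Gamma_w,\qquad
\varphi\wedge\psi\in\Gamma_w\text{ iff }\varphi,\psi\in\Gamma_w.
\]
Put $k_a(w)=\{\varphi:K_a\varphi\in\Gamma_w\}$. The \textbf{grouped model}
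of the family is the FH model $(W,R,V,\alpha)$ with
$V(p)=\{w:p\in\Gamma_w\}$ and
\[
wR_av\text{ iff }k_a(w)=k_a(v),\qquad
\alpha_a(w)=\bigcup_{\varphi\in k_a(w)}At(\varphi).
\]
\end{definition}

The grouped model is in $\FHE$, because $R_a$ is defined by equality of $k_a$
and $\alpha_a$ depends only on $k_a$. Note also that
$\alpha_a(w)\subseteq X_w$.

\begin{lemma}\label{lem:key}
Suppose that a family of descriptions satisfies, for all $a$ and $w$,
\begin{description}
\item[Factivity] $k_a(w)\subseteq\Gamma_w$;
\item[Witness] for each $\varphi\in\La(\alpha_a(w))\setminus k_a(w)$ there is
  a $v$ with $k_a(v)=k_a(w)$ and $\varphi\notin\Gamma_v$.
\end{description}
Let $\mathsf{F}$ be its grouped model. Then for all $w$ and all
$\varphi\in\La(X_w)$,
\[
\mathsf{F},w\vDash\varphi\quad\text{iff}\quad\varphi\in\Gamma_w.
\]
\end{lemma}

\begin{proof}
By induction on $\varphi$. Atoms and connectives are immediate, so let
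$\varphi=K_a\psi$. If $At(\psi)\not\subseteq\alpha_a(w)$, both sides fail.
Otherwise $At(\psi)\subseteq\alpha_a(v)\subseteq X_v$ for every
$v\in R_a(w)$. By the induction hypothesis, the left side then says that
$\psi\in\Gamma_v$ for every $v$ with $k_a(v)=k_a(w)$. If $\psi\in k_a(w)$,
this holds by Factivity. If $\psi\notin k_a(w)$, it fails by Witness. \qed
\end{proof}

\subsection{From HMS Models to Kripke Lattice Models}

By H1, the states of an HMS model $\mathsf{M}$ form a family of descriptions,
with $W=\Omega$, $X_s=At(s)$ and
$\Gamma_s=\{\varphi:\mathsf{M},s\vDash\varphi\}$. Let $G(\mathsf{M})$ be its
grouped model.

\begin{proposition}\label{prop:G}
For every HMS model $\mathsf{M}$, state $s$ and $\varphi\in\La$,
\[
\mathsf{M},s\vDash\varphi\quad\text{iff}\quad
At(\varphi)\subseteq At(s)\text{ and }G(\mathsf{M}),s\vDash\varphi.
\]
\end{proposition}

\begin{proof}
By H1, it suffices to check the hypotheses of Lemma~\ref{lem:key}.

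\emph{Factivity:} By Gref, some projection of $s$ lies in $\Pi_a(s)$. It
satisfies every formula of $k_a(s)$ by H2, and hence so does $s$ by H3.

\emph{Witness:} If $\varphi\notin k_a(s)$, then H2 gives a $t\in\Pi_a(s)$
with $\varphi\notin\Gamma_t$. By Stat, $\Pi_a(t)=\Pi_a(s)$, so
$k_a(t)=k_a(s)$. \qed
\end{proof}

\begin{remark}
The transformation can also be given without formulas. The set $\alpha_a(s)$
is the vocabulary of the space containing $\Pi_a(s)$. One may relate $s$ and
$t$ just when $\Pi_a(s)=\Pi_a(t)$: this relation is contained in $R_a$ and
still reaches the witnesses above, so the same proofs apply.
\end{remark}

\subsection{From Kripke Lattice Models to HMS Models}

\begin{definition}
For $\mathsf{K}\in\KLE$, the model $H(\mathsf{K})$ has the spaces
$W_X=W\times\{X\}$, ordered by inclusion of the sets $X$, and the projections
$w_X\mapsto w_Y$ for $Y\subseteq X$. It has $\Pi_a=I_a\circ\pi_a$, and
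$\sem{p}=\{w_X:p\in X,\ w\in V(p)\}$ with base $W_{\{p\}}$.
\end{definition}

\begin{proposition}\label{prop:H}
For $\mathsf{K}\in\KLE$, $H(\mathsf{K})$ is an HMS model. Each state has the
same vocabulary and satisfies the same $\La$-formulas in $\mathsf{K}$ and in
$H(\mathsf{K})$.
\end{proposition}

\begin{proof}
The requirements on spaces, projections and valuation are clear, and
$At(w_X)=X$. By (\ref{eq:pi}),
\begin{align*}
\Pi_a(w_X)&=R_a(w)\times\{X\cap\alpha_a(w)\},\\
\Pi_a(w_X)^\uparrow&=R_a(w)\times\{Z: X\cap\alpha_a(w)\subseteq Z\}.
\end{align*}
The first line gives Conf. It gives Stat because $R_a(\cdot)$ and $\alpha_a$
are constant on $R_a(w)$. It gives PPK because $\Pi_a(w_Z)=R_a(w)\times\{Z\}$
whenever $Z\subseteq X\cap\alpha_a(w)$. The set in the second line contains
$w_X$ and grows as $X$ shrinks, which gives Gref and PPI. Finally, by H1 and
H2, satisfaction in $H(\mathsf{K})$ obeys the clauses that define $\Vdash$ in
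Definition~\ref{def:KL}, so the two relations coincide. \qed
\end{proof}

\subsection{The $\La$-Equivalence of the Three Model Classes}

\begin{theorem}\label{thm:eq}
The maps $G:\HMS\to\FHE$, $K:\FHE\to\KLE$ and $H:\KLE\to\HMS$ preserve
satisfaction, and $K$ is a bijection. Precisely, for all $\varphi\in\La$:
\begin{enumerate}
\item $\mathsf{M},s\vDash\varphi$ iff
  $K(G(\mathsf{M})),(s,At(s))\Vdash\varphi$;
\item $\mathsf{K},w_X\Vdash\varphi$ iff $H(\mathsf{K}),w_X\vDash\varphi$;
\item $\mathsf{F},w\vDash\varphi$ iff $K(\mathsf{F}),w_X\Vdash\varphi$,
  provided $At(\varphi)\subseteq X$.
\end{enumerate}
In particular, the three classes have the same valid $\La$-formulas.
\end{theorem}

\begin{proof}
Bijectivity is Proposition~\ref{prop:bij}. Item 1 combines
Propositions~\ref{prop:G} and~\ref{prop:truth}, item 2 is
Proposition~\ref{prop:H}, and item 3 is Proposition~\ref{prop:truth}. Since
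items 1 and 2 match states with equal vocabularies, a countermodel in one
class yields countermodels in the other two. \qed
\end{proof}

\section{The HMS Logic of Partitional Kripke Lattice Models}\label{sec:logic}

Completeness is the second application of Lemma~\ref{lem:key}.

\begin{definition}
The logic $\Lambda_{HMS}$ is generated by the axioms and rules of
Table~\ref{tab:HMS}.
\end{definition}

\begin{table}
\centering
\begin{tabular}{|l@{\qquad}r|}
\hline
Propositional tautologies, including $\top$, and modus ponens & \\
$A_a\neg\varphi\leftrightarrow A_a\varphi$ & (Symmetry)\\
$A_a(\varphi\wedge\psi)\leftrightarrow A_a\varphi\wedge A_a\psi$
  & (Conjunction)\\
$A_aK_b\varphi\leftrightarrow A_a\varphi$ & (Reflection)\\
$K_a\varphi\to\varphi$ & (T)\\
$K_a\varphi\to K_aK_a\varphi$ & (4)\\
From $\bigwedge_{i=1}^n\varphi_i\to\varphi$ infer
$\bigwedge_{i=1}^nK_a\varphi_i\to K_a\varphi$, & \\
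\quad provided $At(\varphi)\subseteq\bigcup_{i=1}^nAt(\varphi_i)$ & (RK)\\
\hline
\end{tabular}
\smallskip
\caption{The system $\Lambda_{HMS}$.}\label{tab:HMS}
\end{table}

\begin{remark}
BR leave the range of $n$ in RK unspecified. We allow $n=0$, and use this
case only to obtain $K_a\top$. If $n\geq1$ is required, the valid formula
$K_a\top$ must be added as an axiom, as in \cite{MR}. Otherwise all theorems
stay true when every formula $K_a\varphi$ is read as false.
\end{remark}

\begin{theorem}\label{thm:comp}
$\Lambda_{HMS}$ is sound and strongly complete for each of $\KLE$, $\HMS$ and
$\FHE$. That is, in each class every theorem is valid, and every consistent
set of formulas is true at some state of some model.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:eq} it suffices to treat $\FHE$.

\emph{Soundness.} The truth value of $K_a\varphi$ is constant on each class
$R_a(w)$. So if $At(\varphi)\subseteq\alpha_a(w)$, then $w$ satisfies either
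$K_a\varphi\wedge K_aK_a\varphi$ or
$\neg K_a\varphi\wedge K_a\neg K_a\varphi$. If not, it satisfies neither
$K_a\varphi$ nor $K_a\neg K_a\varphi$. This proves 4. It also shows that
$w\vDash A_a\varphi$ iff $At(\varphi)\subseteq\alpha_a(w)$ (cf.\ \cite{Hal}),
which gives Symmetry, Conjunction and Reflection. Reflexivity gives T, the
clause for $K_a$ shows that RK preserves validity, and the propositional part
is classical.

\emph{Completeness.} An induction on $\psi$, whose steps are $K_a\top$,
Symmetry, Conjunction and Reflection, gives
\begin{equation}\label{eq:gen}
\vdash A_a\psi\leftrightarrow\textstyle\bigwedge_{p\in At(\psi)}A_ap.
\end{equation}
Let $W$ consist of the pairs $w=(\Delta,X)$ with $\Delta\subseteq\La$ maximal
consistent and $X\subseteq At$. Put $X_w=X$ and $\Gamma_w=\Delta\cap\La(X)$.
This is a family of descriptions, and T gives Factivity. By Lindenbaum's
lemma, every consistent set is included in some $\Gamma_{(\Delta,At)}$. So by
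Lemma~\ref{lem:key}, only Witness remains to be shown.

Fix $a$ and $w=(\Delta,X)$, and write $k=k_a(w)$ and
$Y=\alpha_a(w)\subseteq X$. For $\chi\in k$ we have $K_a\chi\in\Delta$ and
hence $A_a\chi\in\Delta$. By (\ref{eq:gen}), $\Delta$ contains $A_ap$ for all
$p\in Y$, and therefore $A_a\psi$ for all $\psi\in\La(Y)$. Axiom 4 and the
definition of $A_a$ now give, for all $\psi\in\La(Y)$,
\begin{equation}\label{eq:intro}
\psi\in k\ \Rightarrow\ K_a\psi\in k,\qquad\qquad
\psi\notin k\ \Rightarrow\ \neg K_a\psi\in k.
\end{equation}

Let $\varphi\in\La(Y)\setminus k$, and suppose that $k\cup\{\neg\varphi\}$ is
inconsistent. Then $\vdash\chi_1\wedge\dots\wedge\chi_n\to\varphi$ for some
$\chi_i\in k$. By (\ref{eq:intro}) we may include $\neg K_a\varphi$ among the
$\chi_i$, which secures the proviso of RK. The rule gives
$K_a\varphi\in\Delta$, contradicting $\varphi\notin k$.

So $k\cup\{\neg\varphi\}$ extends to a maximal consistent set $\Delta'$. Put
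$v=(\Delta',Y)$. Then $\varphi\notin\Gamma_v$. Both $k$ and $k_a(v)$ are
subsets of $\La(Y)$, and since $k\subseteq\Delta'$, (\ref{eq:intro}) shows
that they are equal. \qed
\end{proof}

This finishes the proof of the main theorem.

\section{Implicit Knowledge and the Logic of General Awareness}\label{sec:KA}

BR's second language has implicit knowledge and awareness as primitives. We
write them $\Box_a$ and $\mathsf{A}_a$, to keep them apart from the operators
of $\La$.

\begin{definition}
The language $\La^{KA}$ is built from $\top$ and atoms by $\neg$, $\wedge$,
$\Box_a$ and $\mathsf{A}_a$. Atoms and connectives are interpreted as before.
In FH models and Kripke lattice models, respectively,
\begin{align*}
w\vDash\Box_a\varphi&\quad\text{iff}\quad
  v\vDash\varphi\text{ for all }v\in R_a(w),\\
w\vDash\mathsf{A}_a\varphi&\quad\text{iff}\quad
  At(\varphi)\subseteq\alpha_a(w);\\
w_X\Vdash\Box_a\varphi&\quad\text{iff}\quad
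  v_{At}\Vdash\varphi\text{ for all }v\in R_a(w),\\
w_X\Vdash\mathsf{A}_a\varphi&\quad\text{iff}\quad
  At(\varphi)\subseteq Y,\text{ where }\pi_a(w_X)=w_Y.
\end{align*}
\end{definition}

By Proposition~\ref{prop:bij}, the next statement covers every Kripke lattice
model and every propositionally determined FH model.

\begin{proposition}\label{prop:KA}
Let $\mathsf{F}$ be a monotone FH model, $\varphi\in\La^{KA}$ and
$At(\varphi)\subseteq X$. Then $K(\mathsf{F}),w_X\Vdash\varphi$ iff
$\mathsf{F},w\vDash\varphi$.
\end{proposition}

\begin{proof}
By induction on $\varphi$. Atoms and connectives are immediate. For
$\Box_a\psi$, apply the induction hypothesis at the states $v_{At}$. For
$\mathsf{A}_a\psi$, use (\ref{eq:pi}) and $At(\psi)\subseteq X$. \qed
\end{proof}

\begin{definition}
The logic $\Lambda^-_{LGA}$ is generated by the propositional tautologies,
modus ponens, necessitation for $\Box_a$, and the axioms
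\begin{gather*}
\Box_a(\varphi\to\psi)\to(\Box_a\varphi\to\Box_a\psi),\tag{K}\\
\mathsf{A}_a\top,\qquad
\mathsf{A}_a(\varphi\wedge\psi)\leftrightarrow
  \mathsf{A}_a\varphi\wedge\mathsf{A}_a\psi,\\
\mathsf{A}_aO\varphi\leftrightarrow\mathsf{A}_a\varphi
  \quad\text{for }O\in\{\neg,\Box_b,\mathsf{A}_b\},\\
\mathsf{A}_a\varphi\to\Box_a\mathsf{A}_a\varphi.\tag{A11}
\end{gather*}
The logic $\Lambda_{LGA}$ has in addition the axiom of unawareness
introspection,
\[
\neg\mathsf{A}_a\varphi\to\Box_a\neg\mathsf{A}_a\varphi.\tag{A12}
\]
\end{definition}

This $\Lambda_{LGA}$ is the system of BR's Table~2 with two slips corrected:
the distribution axiom printed there is a propositional tautology, and
$\mathsf{A}_a\top$ is missing. We omit the two axioms on explicit knowledge,
which are derivable when it abbreviates
$\mathsf{A}_a\varphi\wedge\Box_a\varphi$.

\begin{theorem}\label{thm:LGA}
$\Lambda^-_{LGA}$ is sound and strongly complete for the class of all Kripke
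lattice models. $\Lambda_{LGA}$ is sound and strongly complete for the models
$K(\mathsf{F})$ with $\mathsf{F}$ propositionally determined, but is not
sound for all Kripke lattice models.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:bij} and~\ref{prop:KA} we may argue in FH models.
A11 is valid in monotone models, A12 in propositionally determined ones, and
the remaining axioms and rules are sound in all FH models.

For completeness of either logic, take the usual canonical Kripke model
\cite{FHMV}. Its worlds are the maximal consistent sets,
$V(p)=\{\Delta:p\in\Delta\}$, and $\Delta R_a\Delta'$ iff
$\{\psi:\Box_a\psi\in\Delta\}\subseteq\Delta'$. Put
$\alpha_a(\Delta)=\{p:\mathsf{A}_ap\in\Delta\}$. By A11 the model is
monotone, and with A12 it is propositionally determined. By induction, a
formula is true at $\Delta$ iff it belongs to $\Delta$. For $\mathsf{A}_a$,
the awareness axioms yield (\ref{eq:gen}) as before. For $\Box_a$, K and
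necessitation make $\{\psi:\Box_a\psi\in\Delta\}\cup\{\neg\varphi\}$
consistent whenever $\Box_a\varphi\notin\Delta$.

For the last claim, let $W=\{w,v\}$, and for every agent let
$R_a=\{(w,v),(v,v)\}$, $\alpha_a(w)=\emptyset$ and $\alpha_a(v)=At$. With any
valuation this model is monotone, and A12 fails at $w$ for $\varphi=p$. \qed
\end{proof}

\section{The Top-Space Transformation}\label{sec:top}

Our model $G(\mathsf{M})$ uses all states of $\mathsf{M}$, whereas BR's
$L$-transform uses only the greatest space $T$. We show that their transform
does preserve satisfaction, as their Propositions~18 and~26 state, but that
it need not be partitional, contrary to their Proposition~19.

Let $\beta_a(s)$ be the vocabulary of the space containing $\Pi_a(s)$. The
model $L(\mathsf{M})$ has $W=T$, $R_a(w)=T\cap\Pi_a(w)^\uparrow$ and
$V(p)=T\cap\sem{p}$. Its map $\pi_a$ sends $w_X$ to $w_{\beta_a(w|_S)}$,
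where $S$ is the least space with vocabulary $X$. Since $p\in\beta_a(s)$ iff
$s\vDash K_a(p\vee\neg p)$, H3 gives
\begin{equation}\label{eq:beta}
\beta_a(w|_S)=At(S)\cap\beta_a(w)\qquad\text{for all spaces }S.
\end{equation}
Thus $\pi_a(w_X)=w_{X\cap\beta_a(w)}$. We use this equation also when no
space has vocabulary $X$, a case that BR's definition leaves open.

\begin{proposition}
For every HMS model $\mathsf{M}$, $L(\mathsf{M})$ is a Kripke lattice model.
For all $w\in T$, spaces $S$ and $\varphi\in\La$, we have
$\mathsf{M},w|_S\vDash\varphi$ iff $L(\mathsf{M}),w_{At(S)}\Vdash\varphi$.
\end{proposition}

\begin{proof}
Let $\mathsf{F}=(T,R,V,\beta)$, which is reflexive by Gref. Fix $w\in T$, and
let $U$ be the space containing $\Pi_a(w)$. By surjectivity,
$\Pi_a(w)=\{v|_U:v\in R_a(w)\}$. For $v\in R_a(w)$, Stat and (\ref{eq:beta})
give $\beta_a(w)=\beta_a(v|_U)\subseteq\beta_a(v)$. So $\mathsf{F}$ is
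monotone and $L(\mathsf{M})=K(\mathsf{F})$. By H2 and H3,
$\mathsf{M},w\vDash K_a\psi$ iff $At(\psi)\subseteq\beta_a(w)$ and
$\mathsf{M},v\vDash\psi$ for all $v\in R_a(w)$. Hence satisfaction in
$\mathsf{M}$ obeys the clauses of $\mathsf{F}$ on $T$, and the two agree
there. Now apply H3 and Proposition~\ref{prop:truth}. \qed
\end{proof}

\begin{proposition}\label{prop:counter}
There is an HMS model $\mathsf{M}$, with one agent and two atoms, such that
the relation of $L(\mathsf{M})$ is not symmetric. Moreover, there is no model
in $\KLE$ with $W=T$ in which each $w_{At}$ satisfies the same $\La$-formulas
as $w$ does in $\mathsf{M}$.
\end{proposition}

\begin{proof}
Let $At=\{p,q\}$, and let $T$ consist of the truth assignments $x=(p,q)$,
$y=(\neg p,q)$ and $z=(p,\neg q)$. The other spaces consist of their
restrictions to $\{p\}$, $\{q\}$ and $\emptyset$, the projections are
restriction maps, and each atom is based at its own space. Thus $x|_p=z|_p$,
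$x|_q=y|_q$, and the least space is a singleton $\{*\}$. Define
\begin{align*}
\Pi(x)=\Pi(y)&=\{x,y\}, &
\Pi(z)=\Pi(x|_p)=\Pi(y|_p)&=\{x|_p,y|_p\},\\
\Pi(x|_q)&=\{x|_q\}, & \Pi(z|_q)=\Pi(*)&=\{*\}.
\end{align*}
Conf, Gref and Stat can be read off. PPI and PPK hold trivially for identity
projections and for projections to $\{*\}$. They hold at $x$ and $y$, where
$\Pi$ commutes with all projections. They hold at $z$ because
$\Pi(z|_p)=\Pi(z)$ and $\Pi(z|_q)^\uparrow=\Omega$.

In $L(\mathsf{M})$ we have $R(z)=T$ and $R(x)=\{x,y\}$, so $R$ is not
symmetric. Next, $z$ satisfies $Ap\wedge\neg Kp\wedge\neg Aq$. In a model
from $\FHE$, a world satisfying this formula is related to one satisfying
$\neg p\wedge\neg Aq$. But the only $\neg p$-state of $T$ is $y$, which
satisfies $Kq$. The second claim follows by Theorem~\ref{thm:eq}. \qed
\end{proof}

\begin{remark}\label{rem:BS}
In $G(\mathsf{M})$ the missing world is supplied by the lower state $y|_p$.
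The example also admits no implicit possibility correspondence in the sense
of \cite{BS}. By Definition~4 and Lemmas~3 and~6 of the extended abstract,
its value at $z$ would be a subset of $T$ on which $\Pi$ equals $\Pi(z)$, and
would project onto $\Pi(z)$. The only candidate is $\{z\}$, whose projection
misses $y|_p$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The main theorem comes down to two facts. A Kripke lattice model is a
monotone FH model written out once for each vocabulary. And a family of
descriptions that is factive and has witnesses is realized in a partitional
FH model on the same set. For HMS states these two conditions come from
generalized reflexivity and stationarity. For consistent sets they come from
the axioms of $\Lambda_{HMS}$.

The method has two limits. Grouping always yields equivalence relations, so
it does not cover the non-partitional HMS structures of \cite{HR}. Also,
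$G(\mathsf{M})$ makes an atom false wherever $\mathsf{M}$ leaves it
undefined. This choice does not affect explicit knowledge, but it does affect
implicit knowledge, so we make no claim about HMS models and $\La^{KA}$. That
question is studied in \cite{BS}.

\end{document}
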